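# Extra Cuts Can Slow the Analytic Center Cutting Plane Method: The Exact Exponent When p of η Cuts Are Facet Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the analytic center cutting plane method with central cuts, none of which is dropped, for a convex set in $[0,1]^m$ that contains a ball of radius $\epsilon$. Suppose that each oracle call returns at most $\eta\le m$ cuts, and that at least $p\ge1$ of them have normals from a fixed list of $q$ vectors, such as the facet normals of a polytope. We bound the number of calls by $\epsilon^{-2(\eta-p)/(\eta+p)}$ times a polynomial in $m$, $q$ and $\log(1/\epsilon)$. Our main result is that this exponent is exact. For fixed $p<\eta$ and small $\epsilon$, we construct a cube of polylogarithmic dimension and an oracle that returns its $p$ most violated facets together with $\eta-p$ copies of one more valid cut. With exact centers, the method then meets the bound up to polylogarithmic factors. In particular, adding one valid cut to the most violated one can raise the number of calls from polylogarithmic to about $\epsilon^{-2/3}$.

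**Keywords:** Convex feasibility, analytic center, multiple cuts, lower bounds.

**AMS subject classification:** 90C25, 90C60.

## 1 Introduction

Let $\Gamma\subset\Omega^0=[0,1]^m$, $m\ge2$, be a convex set containing a ball with center $y^*$ and radius $\epsilon<1/2$. We seek a point of $\Gamma$. At call $k=0,1,\dots$, the analytic center cutting plane method submits the center $y^k$ of the current polytope $\Omega^k$ to an oracle. If $y^k\notin\Gamma$, the oracle returns at most $\eta$ cuts $a^Ty\le a^Ty^k$ that are valid for $\Gamma$. All of them are appended to form $\Omega^{k+1}$.

The method with one cut per call was analyzed by Goffin, Luo and Ye [4], and a related method by Nesterov [7]. Returning several cuts is often much faster in practice [2]. For $\eta\le m$, Ye [10] proved that $O^*(\eta^2m^2/\epsilon^2)$ cuts suffice, where $O^*$ hides logarithms. Luo [6] saved a factor $\eta$ with weighted centers, and Goffin and Vial [5] gave a recentering procedure with a bound for each call. Logarithmic dependence on $1/\epsilon$ is known for variants that move constraints [9] or drop them [1]. We know of no published lower bound showing that the power $\epsilon^{-2}$ is needed.

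We ask whether the additional cuts can do harm. For the center of gravity method they cannot spoil the guarantee, because they only remove more volume. Ye's potential inequality, in contrast, sums over all the cuts of a call, so it measures their average quality. We show that this averaging reflects the behavior of the method itself.

Suppose that at least $p\ge1$ cuts of each call have normals in a fixed list of $q$ vectors. This happens when $\Gamma$ is defined by $q$ inequalities and the oracle reports $p$ violated ones along with other valid cuts. Put

$$w=\eta-p,\qquad \alpha=\frac{\eta-p}{\eta+p}.$$

Theorem 3.1 bounds the number of calls by $\epsilon^{-2\alpha}$ times a polynomial in $m$, $q$ and $\log(1/\epsilon)$. When there are no extra cuts, $\alpha=0$ and the method is polynomial.

Theorem 5.1 shows that the exponent $2\alpha$ is attained for every fixed $p<\eta$. The example uses exact centers, its dimension is polylogarithmic in $1/\epsilon$, and the $w$ extra cuts of a call coincide, as the model of [10] allows. The set $\Gamma$ is a cube, and the listed cuts are its most violated facets. For $p=1$, the worst-case number of calls is as follows, up to polylogarithmic factors.

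| Cuts per call | 1 | 2 | 3 | $\eta$ |
|---|---|---|---|---|
| Calls | $1$ | $\epsilon^{-2/3}$ | $\epsilon^{-1}$ | $\epsilon^{-2(\eta-1)/(\eta+1)}$ |

Redundant inequalities were used to steer analytic centers by Deza, Nematollahi, Peyghami and Terlaky [3], in their lower bound for central paths. Here the inequalities cannot be placed freely, since each must pass through the current center.

Section 2 derives three facts about the max-potential, and Section 3 proves the upper bound. We construct the example in Section 4 and count its calls in Section 5.

## 2 Max-Potential Gap

In this section the centers are exact and every call adds $\eta$ cuts. Write

$$\Omega^k=\{y:\ s_j(y)\ge0,\ j=1,\dots,n_k\},\qquad n_k=2m+\eta k,$$

where the slacks $s_j$ are affine. The center $y^k$ maximizes $\sum_j\log s_j$, and the maximum is the max-potential $P(\Omega^k)$. For $y$ in the interior of $\Omega^k$, define the *gap*

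$$G_k(y)=\sum_{j\le n_k}\log\frac{s_j(y^k)}{s_j(y)}.$$

Neither the center nor the gap depends on how the slacks are scaled. Part (i) below is classical; see Sonnevend [8].

**Lemma 2.1**

*(i) For every $y$, $\ \sum_{j\le n_k}s_j(y)/s_j(y^k)=n_k$. Hence $s_j(y)\le n_ks_j(y^k)$ on $\Omega^k$.*

*(ii) For $j\le n_k$, $\ s_j(y^{k+1})\ge s_j(y^k)/(\eta+2)$. For $y$ in the interior of $\Omega^{k+1}$,*

$$G_{k+1}(y)-G_k(y)\ \ge\ -\eta+\sum_{j=n_k+1}^{n_{k+1}}\log\frac{s_j(y^{k+1})}{s_j(y)}\ \ge\ -\eta(1+\log n_{k+1}).\tag{2.1}$$

*(iii) For $k\le k'$,*

$$\sum_{j\le n_k}\left(\frac{s_j(y^{k'})-s_j(y^k)}{\max\{s_j(y^{k'}),s_j(y^k)\}}\right)^2\le2\eta(k'-k)(1+\log n_{k'}).\tag{2.2}$$

**Proof.** The sum in (i) is affine in $y$, has zero gradient by the optimality of $y^k$, and equals $n_k$ at $y^k$.

For (ii), let $\beta_j=s_j(y^{k+1})/s_j(y^k)$ for $j\le n_k$. The new slacks vanish at $y^k$. Applying (i) at the two centers therefore gives

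$$\sum\beta_j=n_k,\qquad\sum1/\beta_j=n_k+\eta.$$

Thus $\sum(\beta_j+1/\beta_j-2)=\eta$, which implies $1/\beta_j\le\eta+2$. Also $\sum\log\beta_j\ge\sum(1-1/\beta_j)=-\eta$. This is the first inequality of (2.1), and the second follows from (i).

For (iii), sum (2.1) with $y=y^{k'}$. Since $G_{k'}(y^{k'})=0$, we get $G_k(y^{k'})\le\eta(k'-k)(1+\log n_{k'})$. Now let $\beta_j=s_j(y^{k'})/s_j(y^k)$. By (i) and Taylor's theorem,

$$G_k(y^{k'})=\sum(\beta_j-1-\log\beta_j)\ge\sum\frac{(\beta_j-1)^2}{2\max\{1,\beta_j\}^2}.\qquad\square$$

## 3 Upper bound on the total number of calls

In this section the normals $a_j$ have unit length, and $y^k$ may be a $1/4$-approximate center in the sense of [10]. Let $H_k$ be the Hessian of the logarithmic barrier of $\Omega^k$ at its exact center. For a cut $j$ made at call $k$, put $r_j=(a_j^TH_k^{-1}a_j)^{1/2}$. Let $L=\log(2\sqrt m/\epsilon)$.

**Lemma 3.1** *(Ye [10]: Lemma 2.1, relation (2.4), Lemmas 3.4–3.5, Theorem 3.1) Let $\eta\le m$, and suppose that $K$ calls have produced $n$ cuts without termination. Then:*

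1. *Each slack at the exact center of $\Omega^k$ is at most $4/3$ of its value at $y^k$.*
2. $P(\Omega^K)\le P(\Omega^0)+\sum_j\log((\eta+1)r_j)$.
3. $\sum_jr_j^2\le\frac65m^2\log(1+\frac{n}{8m^2})$.
4. $n=O(\eta^2m^2L/\epsilon^2)$.

**Theorem 3.1** *Let $1\le p\le\eta\le m$. Suppose that every call returns at most $\eta$ cuts, and that at least $p$ of them, counted with multiplicity, have normals in a fixed set of $q$ vectors. Then the number of calls is*

$$O\!\left(\big(\eta(q+m)\big)^{1-\alpha}\Big(\frac{\eta m}{\epsilon}\Big)^{2\alpha}L\right).$$

**Proof.** Suppose that $K$ calls have been made without termination. Let $d_j\in[\epsilon,\sqrt m]$ be the slack of cut $j$ at $y^*$. We have $P(\Omega^K)\ge2m\log\epsilon+\sum_j\log d_j$ and $P(\Omega^0)\le0$. Hence

$$-2mL\le\sum_j\log\frac{(\eta+1)r_j}{d_j}.\tag{3.1}$$

Mark $p$ listed cuts in each call. For a marked cut $j$ made at call $k$, take the latest marked cut from an earlier call that has the same normal, and let $d_j'$ be its slack at $y^*$. Its slack at $y^k$ is $d_j'-d_j$. If $\bar s$ is its slack at the exact center of $\Omega^k$, then $H_k\succeq a_ja_j^T/\bar s^2$. Therefore

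$$r_j\le\bar s\le\tfrac43(d_j'-d_j).$$

If there is no such earlier cut, set $d_j'=2\sqrt m$. The bound on $r_j$ still holds, because $H_k\succeq I$.

Put $\mu_j=\log(d_j'/d_j)>0$, so that $r_j/d_j\le\frac43\mu_je^{\mu_j}$. For each normal the $\mu_j$ telescope, with each term repeated at most $p$ times. Thus $\sum\mu_j\le pqL$. By concavity of the logarithm, the marked cuts contribute at most

$$pK\log\frac{4(\eta+1)qL}{3K}+pqL$$

to (3.1).

By Lemma 3.1, some $K_2=O(\eta^2m^2L/\epsilon^2)$ bounds both $K$ and $(\eta+1)^2\epsilon^{-2}\sum r_j^2$. There are at most $wK$ unmarked cuts. If $w>0$, use $\log x\le\frac12\log(1+x^2)$, pad their sum with zeros to $wK$ terms, and apply concavity. They contribute at most

$$\frac{wK}2\log\Big(1+\frac{K_2}{wK}\Big)\le\frac{wK}{2}\log\frac{2K_2}{K}.$$

Let $K_1=27(\eta+1)(q+m)L$. If $K\ge K_1$, then $(2m+pq)L\le3pK$. Since $\frac43e^3<27$, relation (3.1) gives

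$$0\le p\log\frac{K_1}K+\frac w2\log\frac{2K_2}K,$$

that is, $K\le K_1^{1-\alpha}(2K_2)^\alpha$. If $K<K_1$, the same bound follows from $K\le K_2$. $\square$

## 4 Construction of the example

From now on, centers are exact and $1\le p<\eta$ are fixed. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $\eta$ and may change from line to line. We take $\epsilon$ sufficiently small in terms of $\eta$, and set

$$\lambda=\lceil\log(1/\epsilon)\rceil,\quad B=\lambda^{30},\quad m=B^8,\quad\gamma=B^{-6},\quad N=\epsilon^{-2\alpha}B^{-11}.$$

The target is the cube $\Gamma=\{y:\|y-y^*\|_\infty\le\epsilon\}$. A *facet cut* is a violated facet inequality of $\Gamma$, translated to the query point. Every call returns the facet cuts for the $p$ largest values of $|y_i^k-y_i^*|$, with ties broken arbitrarily, and $w$ copies of an *extra cut*.

The plan is to keep the gap $G_k(y^*)$ proportional to the number $n$ of inequalities. By (2.1), a facet cut costs at most about $\log n$. An extra cut will have slack $O(\epsilon)$ at $y^*$, and usually slack at least about $n^{-1/2}$ at the next center. It then earns about $\log(1/(\epsilon\sqrt n))$. The earnings cover the costs until $n$ is about $\epsilon^{-2\alpha}$.

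**Coordinates.** The run is divided into stages, and each stage has its own group of coordinates. There are $\lambda^4$ groups. A group consists of:

- $z_1,\dots,z_p$, whose mean we denote by $z$;
- two coordinates $u$ and $v$;
- a vector $x=(x_\nu)$, indexed by pairs $\nu=(\ell,i)$ with $1\le\ell\le\lambda$ and $0\le i<B^4$.

There are also $p\lambda^4$ *decoy* coordinates. The remaining coordinates, at least $m/2$ of them, are *corner* coordinates.

Consider the unit cube in $(z_1,\dots,z_p,v)$ together with $w$ copies of $z+2v\ge3/2$. At its analytic center the $z_i$ have a common value greater than $1/2$. Write this value as $1/2+8\kappa$, which defines a constant $\kappa\in(0,1/16)$. In every group, set

$$z_i^*=\kappa,\qquad u^*=\tfrac12-\kappa,\qquad v^*=\tfrac34,\qquad x_\nu^*=\tfrac12.$$

The decoy and corner coordinates of $y^*$ equal $\epsilon$. Then $\Gamma\subset\Omega^0$, and

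$$G_0(y^*)=\sum_i\log\frac1{4y_i^*(1-y_i^*)}\ge\frac m2\log\frac1{4\epsilon}\ge3n_0.\tag{4.1}$$

**Tilted cuts.** Let $\epsilon'=3\epsilon/\kappa$. For the current group and a vector $\xi$ with $\|\xi\|_1\le1/2$, put

$$\rho(y)=u-u^*,\qquad X_\xi(y)=z-\kappa-\epsilon'+\xi^T(x-x^*).$$

The extra cut *with tilt $\xi_k$* at call $k$ is

$$\sigma_k(y):=b_k\rho(y)-X_{\xi_k}(y)\ge0,\qquad b_k=X_{\xi_k}(y^k)/\rho(y^k).$$

It passes through $y^k$, and $\sigma_k(y^*)=\epsilon'$.

**Blocks.** Most tilts follow a fixed schedule. A *block of level $\ell$* is an interval of $B^\ell$ calls. In a block of level 1, all calls are the block's *own* calls.

A block of level $\ell\ge2$ begins with $B-B/\lambda^2$ blocks of level $\ell-1$, called its *children*, each followed by one own call. Its remaining calls form its *tail*, and these are also own calls. It thus has $B^\ell/\lambda^2$ own calls, and its tail has length at least $B^\ell/(2\lambda^2)+1$.

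The schedule is a single block of level $\lambda$. Its $i$-th block of level $\ell$, in chronological order, receives the coordinate $(\ell,\ i\bmod B^4)$. A call *uses* the coordinates of all blocks that contain it. Its tilt equals $\gamma$ on these coordinates and zero elsewhere.

**Stage $g$.** Let $n$ be the number of inequalities at the start of the stage, and set

$$T=\lceil n/\lambda^3\rceil,\qquad h=\lfloor n/B^5\rfloor\ge B^3,\qquad\theta_g=\tfrac12+3\kappa+\kappa g/\lambda^4.$$

The symbols $z,u,v,x$ now refer to group $g$. The extra cuts are chosen as follows.

- **Step 1:** Make one call with the cut $z+2v\ge3/2$.
- **Step 2:** Let $k_1$ be the next call. Let $J$ consist of the inequalities of $\Omega^{k_1}$ with $s_j(y^{k_1})\ge4s_j(y^*)$, omitting all cuts from Steps 1 and 2 of any stage and the box inequalities of all non-corner coordinates. Make one call with the cut
$$z-z^{k_1}+2t(y)\ge0,\qquad t(y)=1-\frac1{|J|}\sum_{j\in J}\frac{s_j(y)}{s_j(y^{k_1})}.\tag{4.2}$$
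- **Step 3:** Make $T$ calls with tilt $0$.
- **Step 4:** For each $\nu$ in turn, make $h$ pairs of calls with tilts $e_\nu/2$ and $-e_\nu/2$, where $e_\nu$ is a unit coordinate vector.
- **Step 5:** Make $T$ calls with tilt $0$.
- **Step 6:** Follow the schedule.

The stage ends at the first center after Step 1 at which $z\le\theta_g$. That center counts as the last center of this stage, and the next stage makes its first call there.

Call a stage *regular* if $g\le\lambda^4$, $n\le N$, and the gap at $y^*$ is at least $3n$ when it starts. In all the remaining lemmas we assume that stages $1,\dots,g$ are regular.

**Lemma 4.1** *Stage $g$ has the following properties.*

*(i) Its cuts are well defined, central and valid for $\Gamma$, and $1/4\le b_k\le2/\kappa$.*

*(ii) Its cuts involve no later group. The facet cuts of Step 1 do not involve group $g$. Those of every later call $k$ are $z_i\le z^k$, $i=1,\dots,p$.*

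*(iii) It has between $cn/\lambda^2$ and $Cn$ calls. It ends in Step 6, before the schedule is exhausted.*

*(iv) Any two of its centers $y^k,y^{k'}$ after Step 3 satisfy*

$$|u^k-u^{k'}|\le C/T,\qquad|z^k-z^{k'}|\le C\sqrt{\lambda|k-k'|/T}.\tag{4.3}$$

*Its last facet cuts force $z_i<\theta_{g+1}$ for the rest of the run.*

**Proof.** We use induction over stages and calls.

*Step 1.* A coordinate that occurs in no cut equals $1/2$ at the center. Decoys occur only in facet cuts of Step 1, so at least $p$ of them are still untouched. Their distance from the target is $1/2-\epsilon$. Coordinates of groups $g,g+1,\dots$ have distance at most $1/2-\kappa$, so the facet cuts avoid these groups. Hence $z^{k_1}=1/2+8\kappa$. The extra cut is central, and it is valid because $z+2v\ge3/2+\kappa-3\epsilon$ on $\Gamma$.

*Step 2.* By (2.1), $G_{k_1}(y^*)\ge3n-C\lambda$. Every slack vanishes somewhere in $\Omega^0$ and is nonnegative on $\Gamma$. Therefore

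$$s_j(y^{k_1})\le\|\nabla s_j\|_1\le s_j(y^*)/\epsilon,$$

and each term of the gap is at most $\lambda$. The terms below $\log4$ sum to at most $(n+\eta)\log4$. So at least $3n/(2\lambda)$ terms are $\log 4$ or more. We omit only $O(B^5)$ of them, which leaves

$$|J|\ge n/\lambda.$$

By the symmetry of $\Gamma$, $s_j\le2s_j(y^*)$ on $\Gamma$. Thus $t\ge1/2$ on $\Gamma$, and (4.2) is valid. It is central because $t(y^{k_1})=0$. The function $t$ involves only corner coordinates and earlier groups.

*Tilted cuts.* The coordinate $u$ has a nonnegative coefficient in the slack of every earlier cut, so stationarity gives $u^k\ge1/2$. Hence $\kappa\le\rho(y^k)\le1$. Since $z^k>\theta_g$, we have $1/4\le X_{\xi_k}(y^k)\le5/4$, which gives the bounds on $b_k$. The cut is valid because $\epsilon\|\nabla\sigma_k\|_1\le\epsilon'=\sigma_k(y^*)$.

*Facet cuts after Step 1.* In every group, $u$ and the $x_\nu$ are always within $1/2+\kappa$ of their targets. So is $v$, which either equals $1/2$ or is at least $1/4$ by the cut of Step 1.

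Decoy and corner coordinates have nonpositive coefficients in the slacks of all cuts. For (4.2) this holds because the only members of $J$ that involve them are lower box inequalities. By stationarity, these coordinates are at most $1/2$.

The $z_i$ of earlier groups are below $\theta_g$, and those of later groups equal $1/2$. The current $z_i$ are equal by symmetry, and their distance from the target exceeds $\theta_g-\kappa\ge1/2+2\kappa$. They are therefore the $p$ most violated coordinates. This proves (i) and (ii).

*Length.* The cut $z_1\le z^k$ has slack at least $1/2$ at $y^*$. By Lemma 2.1(i), $z^k-z^{k+1}\ge1/(2n_{k+1})$. These decrements sum to at most 1, so $n_k\le Cn\le\epsilon^{-2}$ throughout the stage. In particular, the right side of (2.2) is at most $C\lambda(k'-k)$.

By (2.2) and the Cauchy–Schwarz inequality,

$$t(y^k)\le\sqrt{C\lambda(k-k_1)/|J|}.$$

At the last center, (4.2) requires $t\ge2\kappa$. So the stage has at least $cn/\lambda^2$ calls. Steps 1–5 take only

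$$2+2T+2\lambda B^4h\le Cn/\lambda^3\tag{4.4}$$

calls, and the schedule has length $B^\lambda>\epsilon^{-2}$. This proves (iii).

*Motion of $u$ and $z$.* After Step 3, stationarity in $u$ gives

$$\frac1{1-u^k}=\frac1{u^k}+w\sum_j\frac{b_j}{\sigma_j(y^k)}\ge cT.$$

This proves the first bound in (4.3). The second is (2.2) applied to the $T$ facet cuts on $z_1$ from Step 3, whose slacks are at most 1. Finally, the last call of the stage is made at $z\le\theta_g+C\sqrt{\lambda/T}<\theta_{g+1}$. $\square$

**Lemma 4.2** *The tilted cuts of stage $g$ satisfy the following at its centers.*

*(i) $\sum_{j<k}1/\sigma_j(y^k)\le Cn$.*

*(ii) If $j<i\le k$, and call $j$ comes after Step 3, then*

$$\sigma_j(y^k)-\sigma_j(y^i)=\sigma_i(y^k)-(\xi_j-\xi_i)^T(x^k-x^i)+O(1/T).$$

*(iii) If $i\le i'\le i''\le k$, and calls $i$ and $i',i'+1,\dots,i''$ have the same tilt, then*

$$\sigma_i(y^k)\ge\kappa\sum_{j=i'}^{i''-1}\sigma_j(y^{j+1}).$$

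**Proof.** Change the coordinate $u$ of $y^*$ to 1. The resulting point lies in $\Omega^k$, and every tilted cut of this stage has slack at least $1/8$ there. Lemma 2.1(i) gives (i).

The error term in (ii) is exactly $(b_j-b_i)(u^k-u^i)$, which is $O(1/T)$ by (4.3).

For (iii), two calls $j<j'$ with the same tilt satisfy $\sigma_j-\sigma_{j'}=(b_j-b_{j'})\rho$. Evaluating at $y^{j'}$ gives $b_j-b_{j'}\ge\sigma_j(y^{j'})>0$. Evaluating at $y^k$ gives $\sigma_i(y^k)\ge\kappa(b_i-b_{i''})$. Now telescope. $\square$

## 5 Lower bound on the total number of calls

Lemma 4.2(i) guarantees a new tilted cut a slack of order $1/n$. We need to improve this to about $n^{-1/2}$. We first show that the cuts of Step 4 keep large slacks throughout Step 6. Below, a *time* is the index of a center in Step 6, including the last center of the stage.

**Lemma 5.1** *Let $\tau=\lambda^{-4}$. At every time $k$, the tilted cuts of Step 4 and the box inequalities of $x$ have slack at least $\tau$.*

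**Proof.** Fix $\nu$ and write $x$ for $x_\nu$. Let $i$ be the first call of Step 5, and put $\bar x=x^i$. Parts (i) and (iii) of Lemma 4.2 give $\sigma_i(y^k)\ge c(T-1)/n\ge c\lambda^{-3}$. By part (ii), a cut $j$ with tilt $\pm e_\nu/2$ satisfies

$$\sigma_j(y^k)\ge2\tau\mp(x^k-\bar x)/2.\tag{5.1}$$

It is therefore enough to prove that $c\le\bar x\le1-c$ and $|x^k-\bar x|\le\tau$.

By (4.3), $z$ and $u$ vary by $O(\sqrt{\lambda^5/B})=O(\lambda^{-12})$ during Step 4. The first cut of the first pair for $\nu$ is made at $x=1/2$. The second is made at $x\ge1/(2\eta+4)$, by Lemma 2.1(ii). Both hold at $y^i$, so

$$\frac1{2\eta+4}-O(\lambda^{-12})\le\bar x\le\frac12+O(\lambda^{-12}).$$

Now consider a pair $j,j+1$ that comes after the first $B$ pairs for $\nu$. Between $y^j$ and $y^{j+1}$, the slacks of at least $B$ earlier cuts with tilt $e_\nu/2$ each change by $\sigma_j(y^{j+1})+O(1/T)$. These slacks are at most $C$, so (2.2) gives

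$$\sigma_j(y^{j+1})=O(\sqrt{\lambda/B}+1/T)=O(\lambda^{-12}).$$

The sum $\sigma_j+\sigma_{j+1}$ depends only on $z$ and $u$, and hence it is still $O(\lambda^{-12})$ at $y^i$. Both terms are positive there, so their difference at $y^i$ is also $O(\lambda^{-12})$. Since $\sigma_{j+1}-\sigma_j=(b_{j+1}-b_j)\rho+x-1/2$, we obtain

$$\sigma_{j+1}(y^k)-\sigma_j(y^k)=x^k-\bar x+O(\lambda^{-12}).\tag{5.2}$$

Stationarity in $x$ reads

$$\frac1{1-x^k}-\frac1{x^k}+w\sum_{j<k}\frac{(\xi_j)_\nu}{\sigma_j(y^k)}=0.$$

Suppose that $x^k-\bar x>\tau$. By (5.2), the pairs after the first $B$ contribute at least $c(h-B)\tau$. By (5.1), the first $B$ pairs contribute at least $-CB/\tau$. The box terms contribute at least $-C$. By Lemma 4.2(i), the terms from Step 6 have total absolute value at most $C\gamma n\le Ch/B$.

Since $h\ge B^3$, the sum is positive, which is a contradiction. The case $x^k-\bar x<-\tau$ is the same with the signs reversed. $\square$

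For a call $j$ of Step 6 and a time $k>j$, define the scaled slack and its reciprocal sum by

$$S_j(k)=\frac{\sqrt h}{\gamma}\,\sigma_j(y^k),\qquad\Phi_\nu(k)=\sum_{j<k,\ j\text{ uses }\nu}\frac1{S_j(k)}.$$

Up to scale, $\Phi_\nu$ is the force that the cuts of Step 6 exert on $x_\nu$.

**Lemma 5.2** *For times $k<k'$,*

$$|\Phi_\nu(k')-\Phi_\nu(k)|\le\lambda^5\sqrt{k'-k},\tag{5.3}$$

$$\sqrt h\,(x_\nu^{k'}-x_\nu^k)\le C\max\{0,\Phi_\nu(k)-\Phi_\nu(k')\}+\sqrt{k'-k}/B.\tag{5.4}$$

**Proof.** Let $I$ consist of the two box inequalities of $x_\nu$ and the $2wh$ cuts of Step 4 that involve it. For $j\in I$, let $\pi_j=\partial s_j/\partial x_\nu\in\{\pm1,\pm\frac12\}$. Stationarity gives $\sum_I\pi_j/s_j(y^k)=w\sqrt h\,\Phi_\nu(k)$. Writing $\Delta$ for the change from $y^k$ to $y^{k'}$, we get

$$\sum_{j\in I}\frac{\pi_j\,\Delta s_j}{s_j(y^k)s_j(y^{k'})}=w\sqrt h\,\big(\Phi_\nu(k)-\Phi_\nu(k')\big).\tag{5.5}$$

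By Lemma 5.1, Cauchy–Schwarz and (2.2), the left side has absolute value at most $C\tau^{-1}\sqrt{h\lambda(k'-k)}$. This proves (5.3).

Next, $\Delta s_j=\pi_j\Delta x_\nu+O(|\Delta z|+|\Delta u|)$. So the left side of (5.5) equals

$$H\big(\Delta x_\nu+O(|\Delta z|+|\Delta u|)\big),\qquad H=\sum_{j\in I}\frac{\pi_j^2}{s_j(y^k)s_j(y^{k'})}\ge ch.$$

By (4.3), $\sqrt h(|\Delta z|+|\Delta u|)\le C\lambda^2B^{-5/2}\sqrt{k'-k}$. This proves (5.4). $\square$

A block is *finished* at time $k$ if all its calls precede $k$. The next lemma is the main step of the proof. It shows that the tail of a block moves the center away from the cuts of its children, so that their coordinates can be used again.

**Lemma 5.3**

*(a) Suppose that call $j$ lies in a child of a block finished at time $k$. Let $\ell$ be the level of the largest finished block containing $j$. Then $S_j(k)\ge\lambda^{-8}B^{\ell/2}$.*

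*(b) Every own call $j$ of a block of level $\ell$ satisfies $S_j(j+1)\ge1/(2\lambda^5B^{\ell/2})$.*

**Proof.** In (a), the parent of the largest finished block is unfinished, so $k-j\le B^{\ell+1}$. Thus (a) implies

$$S_j(k)^2\ge\lambda^{-16}(k-j)/B.\tag{5.6}$$

*An estimate for old cuts.* Let $V$ be a block of level $\ell$ with first call $k_0$, and assume (a) at time $k_0$. Let $\nu$ be the coordinate of $V$ or any coordinate of lower level. We claim that, at all times $k\ge k_0$,

$$\sum_{j<k_0,\ j\text{ uses }\nu}\frac1{S_j(k)}\ \ge\ \Phi_\nu(k_0)-B^{\ell/2}-\frac{\sqrt{k-k_0}}B.\tag{5.7}$$

Let $\ell'\le\ell$ be the level of $\nu$. Every earlier block with coordinate $\nu$ has a parent that is finished at time $k_0$. If $\ell'<\ell$, this is because the parent has level at most $\ell$ and starts before $V$. If $\ell'=\ell$, it is because the block is at least $B^4$ places before $V$, and so is not a sibling of $V$. Hence (a) applies at time $k_0$ to every call in the sum.

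The latest of these blocks contributes at most $B^{\ell'}\lambda^8B^{-(\ell'+1)/2}\le B^{\ell/2}$ to $\Phi_\nu(k_0)$. The calls in the $r$-th such block before it have $k_0-j\ge rB^{\ell'+4}$. Let $R$ be the set of calls in all these older blocks. By (5.6),

$$\sum_{j\in R}S_j(k_0)^{-2}\le\sum_{r\le\epsilon^{-2}}\frac{\lambda^{16}}{rB^3}\le\frac{C\lambda^{17}}{B^3}.$$

Keep only the terms with $S_j(k)>S_j(k_0)$, and apply Cauchy–Schwarz and (2.2). This gives

$$\sum_{j\in R}\Big(\frac1{S_j(k_0)}-\frac1{S_j(k)}\Big)\le\sqrt{\frac{C\lambda^{17}}{B^3}}\,\sqrt{C\lambda(k-k_0)}\le\frac{\sqrt{k-k_0}}B,$$

which proves (5.7).

*Part (b) for $V$, assuming (a) at time $k_0$.* Let $\nu$ be the coordinate of $V$, and let $j$ be an own call of $V$. Then $1/S_j(j+1)$ is at most $\Phi_\nu(j+1)$ minus the left side of (5.7) with $k=j+1$. Since $j+1-k_0\le B^\ell$, relations (5.3) and (5.7) give

$$1/S_j(j+1)\le(\lambda^5+2)B^{\ell/2}\le2\lambda^5B^{\ell/2}.$$

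*Part (a), by induction on $k$.* At the first time there is nothing to prove. Assume (a) at all times before $k$. Let $W$ be the largest finished block containing $j$, and let $\ell$ be its level. Let $V$ be the child of $W$ that contains $j$, with first call $k_0$. Let $i=k_0+B^{\ell-1}$ be the own call of $W$ that follows $V$.

The induction hypothesis gives (b) for $W$. Applying Lemma 4.2(iii) to call $i$ and the tail of $W$, we get

$$S_i(k)\ge\kappa\cdot\frac{B^\ell}{2\lambda^2}\cdot\frac1{2\lambda^5B^{\ell/2}}=\frac\kappa4\lambda^{-7}B^{\ell/2}.$$

Let $\nu$ be one of the at most $\lambda$ coordinates used by $j$ and not by $i$. Apply (5.3) from $k_0$ to $i$, and (5.7) to the block $V$ of level $\ell-1$. Since $k-k_0\le B^{\ell+1}$,

$$\Phi_\nu(i)-\Phi_\nu(k)\le(\lambda^5+2)B^{(\ell-1)/2}.$$

By (5.4), $\sqrt h(x_\nu^k-x_\nu^i)\le C\lambda^5B^{(\ell-1)/2}$.

Now use Lemma 4.2(ii) and $\sigma_j(y^i)>0$:

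$$S_j(k)\ge\frac\kappa4\lambda^{-7}B^{\ell/2}-C\lambda^6B^{(\ell-1)/2}-\frac{C\sqrt h}{\gamma T}.$$

The second term equals $C\lambda^{-9}B^{\ell/2}$. The third is at most $C\lambda^3B^{7/2}/\sqrt n\le1$, because $n\ge B^8$. Hence $S_j(k)\ge\lambda^{-8}B^{\ell/2}$. This proves (a), and with it (b). $\square$

**Lemma 5.4** *At the last center $y^k$ of stage $g$, $\ G_k(y^*)\ge3n_k$.*

**Proof.** Let call $j$ lie in a block of level 1. By Lemma 5.3(b),

$$\sigma_j(y^{j+1})\ge\frac{\gamma}{2\lambda^5\sqrt{hB}}\ge\frac1{B^5\sqrt n}.$$

In (2.1), use this bound and $\sigma_j(y^*)=\epsilon'$ for the $w$ extra cuts. Use Lemma 2.1(i) for the $p$ facet cuts. Since $n\le N$,

$$\begin{aligned}G_{j+1}(y^*)-G_j(y^*)&\ge w\log\frac1\epsilon-\frac{\eta+p}2\log n-5w\log B-C\\&\ge\Big(\frac{11(\eta+p)}2-5w\Big)\log B-C\ \ge\ \log B.\end{aligned}$$

Every other call lowers the gap by at most $C\lambda$, again by (2.1).

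In any initial segment of a block of level at least 2, the own calls form a fraction at most $\lambda^{-2}$. Summing over the levels, at most a fraction $1/\lambda$ of the calls in Step 6 lie outside blocks of level 1. By (4.4) and Lemma 4.1(iii), Steps 1–5 form a fraction at most $C/\lambda$ of the stage.

The average increase of the gap per call is therefore at least $\frac12\log B-C\ge3\eta$. Each call adds $\eta$ inequalities, and the gap was at least $3n$ at the start. $\square$

We can now prove the main theorem.

**Theorem 5.1** *Fix $1\le p<\eta$. Let $\epsilon$ be sufficiently small, $\lambda=\lceil\log(1/\epsilon)\rceil$ and $m=\lambda^{240}$. There are a cube $\Gamma\subset[0,1]^m$ of side $2\epsilon$ and a deterministic oracle for it with the following properties.*

1. *At each point outside $\Gamma$, the oracle returns the cuts for the $p$ most violated facets, with repetitions only if fewer than $p$ are violated, and $\eta-p$ copies of one more valid central cut.*
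2. *The method with exact centers makes at least*
$$\epsilon^{-2(\eta-p)/(\eta+p)}\big/\lambda^{331}$$
*calls.*
3. *If the $\eta-p$ extra cuts are discarded from every answer, the method stops after $O(m\lambda)=O(\lambda^{241})$ calls.*

**Proof.** Run the stages until one ends with more than $N$ inequalities. Since $\alpha>0$, we have $N\ge4m$ for small $\epsilon$. By (4.1), the first stage is regular.

Lemma 5.4 carries the condition on the gap from each stage to the next. By Lemma 4.1(iii), each stage multiplies the number of inequalities by at least $1+c/\lambda^2$. So at most $C\lambda^3<\lambda^4$ stages are needed, and all of them are regular. Every query point violates a facet of $\Gamma$, and the number of calls exceeds

$$(N-2m)/\eta\ge\epsilon^{-2\alpha}\lambda^{-331}.$$

The query points are distinct, because each lies on a cut that all later centers satisfy strictly. The answers therefore define a function of the query point. At any other point outside $\Gamma$, let the extra cut be the most violated facet cut. This proves 1 and 2. Statement 3 is Theorem 3.1 with $\eta=p$ and $q=2m$. $\square$

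For this cube, Theorem 3.1 bounds the number of calls by $\epsilon^{-2\alpha}\lambda^{O(1)}$, however the extra cuts are chosen. The exponent $2\alpha$ is therefore exact. When $\eta=p+1$, no call of the construction repeats a cut.

**Corollary 5.1** *Let $\beta<2$. There are no function $f$ and constant $d$ such that $f(\eta)\,m^d\epsilon^{-\beta}$ bounds the number of calls, or of cuts, of the algorithm in [10] for all $\eta\le m$ and all $\epsilon$.*

**Proof.** Exact centers are admissible in that algorithm. Take $p=1$, fix $\eta$ with $2(\eta-1)/(\eta+1)>\beta$, and let $\epsilon\to0$ in Theorem 5.1. $\square$

Thus the power of $\epsilon$ in Ye's bound cannot be lowered uniformly in $\eta$ while the bound stays polynomial in $m$. We have not determined the best powers of $m$ and $\eta$, and we have not optimized the powers of $\lambda$. The example is asymptotic, and it does not conflict with the observed benefit of multiple cuts on problems of ordinary size.
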